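# The optimal offset for accumulation tests: exact FDR control and a third-moment threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

An accumulation test rejects an initial segment of a ranked list of hypotheses, estimating the number of false discoveries by a sum of scores $\mathsf h(p_i)$. Li and Barber proved that adding the offset $\sup\mathsf h$ to this sum controls the false discovery rate (FDR) in finite samples. For unbounded $\mathsf h$ their bound exceeds the target level, and they conjectured that the offset $\int\mathsf h^2$ always suffices for a modified FDR. We determine the smallest valid offset up to universal constants, for every $\mathsf h$ that vanishes somewhere and has $\int\mathsf h^2\ge2$. A finite offset exists if and only if the null score has a tail of order at most $x^{-3}$. This gives exact FDR control for a large class of unbounded functions and lowers the order of the offset for bounded ones. It also disproves the conjecture at every target level.

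## 1 Introduction

Large testing problems often come with a ranking. An earlier experiment may suggest which genes are likely to respond to a treatment, or a selection algorithm may introduce features one at a time. The analyst can then reject hypotheses from the top of the list, choosing the stopping point so as to control the false discovery rate [2].

The accumulation tests of Li and Barber [11] do this by turning each p-value into a nonnegative score with null mean one. The running total of the scores estimates the number of nulls passed so far. The stopping point is chosen from this same total, so finite-sample guarantees use an additive correction, which we call the offset. The known general choice is the largest possible score, which is infinite for many natural score functions. In this paper we find which tests admit a finite offset, and how large it must be.

**Outline** Section 2 defines the tests and reviews earlier guarantees. Section 3 states matching upper and lower bounds on the offset. Section 4 proves them, with supporting estimates in the appendix, and Section 5 lists some remaining questions.

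## 2 Problem and method

We observe p-values $p_1,\dots,p_n$ in a fixed order. Those indexed by the null set $\mathcal H_0$ are i.i.d. uniform on $[0,1]$ and independent of the others. Let $V(k)=\#\{i\le k:i\in\mathcal H_0\}$, and define
$$\mathsf{FDP}(k)=\frac{V(k)}{k\vee1},\qquad \mathsf{mFDP}_c(k)=\frac{V(k)}{c+k}.$$

An *accumulation function* is a map $\mathsf h:[0,1]\to[0,\infty)$ with integral one. Given a level $\alpha\in(0,1)$ and an offset $C>0$, the two cutoffs of [11] are
$$\widehat k_{\mathsf h}=\max\Big\{k:\sum_{i\le k}\mathsf h(p_i)\le\alpha k\Big\},\qquad
\widehat k^{+C}_{\mathsf h}=\max\Big\{k:C+\sum_{i\le k}\mathsf h(p_i)\le\alpha(1+k)\Big\},$$
where $1\le k\le n$ and $\max\emptyset=0$.

**Definition 1** (Valid offset). Consider the inequalities
$$\mathbb E\big[\mathsf{mFDP}_{C/\alpha}(\widehat k_{\mathsf h})\big]\le\alpha,\qquad \mathbb E\big[\mathsf{FDP}(\widehat k^{+C}_{\mathsf h})\big]\le\alpha.\tag{1}$$
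The offset $C$ is *mFDR-valid at level $\alpha$* if the first holds for every $n$, every $\mathcal H_0$ and every law of the non-null p-values. It is *FDR-valid at level $\alpha$* if the second does. We write $C^*(\mathsf h)$ for the infimum of the offsets valid at all levels. Our results apply with either meaning of "valid".

**Existing guarantees** Li and Barber [11, Theorem 1] bound both expectations in (1) by
$$\frac{\alpha}{\int_0^1\mathsf h(t)\wedge C\,dt}.\tag{2}$$
Thus $C^*(\mathsf h)\le\sup\mathsf h$, but (2) exceeds $\alpha$ for every $C$ below the essential supremum. They conjectured that every $C\ge\int\mathsf h^2$ is mFDR-valid [11, Conjecture 1].

**Preview of theoretical results** Let $X=\mathsf h(U)$ with $U$ uniform, and put
$$s=\mathbb E X^2,\qquad \Lambda(x)=\log(e+x/s),\qquad
\Gamma=s+\sup_{x>0}\min\left\{\frac{x^3\,\mathbb P(X>x)}{s},\ \frac{x}{\Lambda(x)}\right\},$$
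with $\Gamma=\infty$ if $s=\infty$. The function $x/\Lambda(x)$ increases from zero to infinity. Hence $\Gamma$ is finite exactly when $\sup_x x^3\mathbb P(X>x)$ is finite. We will show that $\Gamma$ gives the order of the best offset.

Here is an informal reason for the third power. The non-nulls can be placed so that a null score above $x$ tends to push the cutoff back to a point before that score. The retained null scores are then biased downward by about $x\,\mathbb P(X>x)$. Such a score stands out from ordinary fluctuations in a list of up to $x^2/s$ nulls. At that length the offset raises the average score by only $Cs/x^2$, and this must cover the bias.

### 2.1 Related work

Besides the general bound (2), guarantees are known for particular functions. Barber and Candès [1] treat step functions. G'Sell et al. [6] show that ForwardStop, $\mathsf h(t)=-\log(1-t)$, needs no offset. Li and Barber [11, Lemma 1] verify their conjecture for the HingeExp function. Lei and Fithian [9] study the power of these methods.

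Later general treatments keep the boundedness assumption. Lei, Ramdas and Fithian [10, Remark 1] handle an unbounded $\mathsf h$ by lowering the level as in (2), or by replacing $\mathsf h$ with a renormalized truncation. Ramdas [14, Section 9.4] applies e-closure to improve the rule $\widehat k_{\mathsf h}^{+C}$ when $\mathsf h\le C$, and notes that unbounded scores need a separate argument.

Lower bounds on the additive constant in Selective SeqStep+ were obtained by He et al. [7] and by Rajchert and Keich [13]. As in that work, we shape the stopping boundary by placing perfectly informative non-nulls. Our upper bound begins with the reduction to a ratio used in [1, 11], and continues with a martingale estimate in the spirit of Burkholder, Davis and Gundy [4].

## 3 Theoretical results

### 3.1 False discovery rate control

Our first result removes the inflation factor from (2).

**Theorem 1.** *There is a universal constant $K$ with the following property. Let $\mathsf h$ be an accumulation function with $s>1$ and $\Gamma<\infty$. If*
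$$C\ge K\,\frac{s}{s-1}\,\Gamma,$$
*then both inequalities in (1) hold for every $\alpha$, $n$, $\mathcal H_0$ and law of the non-null p-values.*

The excluded case $s=1$ means that $\mathsf h=1$ almost everywhere.

**Comparison to existing results** Since $s^2\le\mathbb EX^3$, we have $\Gamma\le2\,\mathbb EX^3/s$. So the offset
$$2K\,\frac{\int\mathsf h^3}{\int\mathsf h^2-1}$$
is valid whenever $\int\mathsf h^3<\infty$, with no boundedness, monotonicity or smoothness assumption.

If $\mathsf h\le B$ and $s\ge2$, an offset of order $B/\log(e+B/s)$ suffices, where (2) requires $B$. The offset can be much smaller still: it stays bounded as $B\to\infty$ if the third moment does.

The constant $K$ from our proof is large. For SeqStep, ForwardStop and HingeExp, the earlier explicit guarantees remain numerically better.

### 3.2 Necessity of the offset

For the converse we assume that $\mathsf h$ vanishes at some point, as the three functions just named do. Some condition of this kind is needed, since $\widehat k_{\mathsf h}=0$ when $\inf\mathsf h>\alpha$.

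**Theorem 2.** *Suppose that $\mathsf h$ vanishes at some point.*

*(a) If $s<\infty$ and $C$ is valid at level $\alpha$, then $\Gamma\le K_\alpha(C+s)$, where $K_\alpha$ depends only on $\alpha$.*

*(b) If $C$ is valid at every level, then $s\le2C+2$.*

Combining Theorem 1 with part (b), and with part (a) at $\alpha=1/2$, gives the following characterization.

**Corollary 1.** *Suppose that $\mathsf h$ vanishes at some point and $s>1$. Then*
$$C^*(\mathsf h)<\infty\quad\Longleftrightarrow\quad\sup_{x>0}x^3\,\mathbb P(X>x)<\infty.$$
*If $s\ge2$, then $\Gamma/K'\le1+C^*(\mathsf h)\le K'\Gamma$ for a universal constant $K'$.*

The condition $s\ge2$ holds for ForwardStop and for every $\mathsf h$ that vanishes on half of $[0,1]$.

### 3.3 The second-moment conjecture

For $0<\gamma<1/2$ and $t<1$, let
$$\mathsf h_\gamma(t)=\frac{1-\gamma}{\gamma}\big((1-t)^{-\gamma}-1\big).$$
The value at $t=1$ is immaterial. This family tends to ForwardStop as $\gamma\to0$. It has $s=2(1-\gamma)/(1-2\gamma)$ and $\mathbb P(X>x)=(1+\gamma x/(1-\gamma))^{-1/\gamma}$, so Theorems 1 and 2(a) give the next result.

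**Corollary 2.** *For $\gamma\le1/3$, some finite offset is valid for $\mathsf h_\gamma$ at all levels. For $1/3<\gamma<1/2$, no finite offset is valid at any level. In particular, $\mathsf h_{2/5}$ has $\int\mathsf h_{2/5}^2=6$ and violates Conjecture 1 of [11] for every $\alpha\in(0,1)$.*

There are bounded counterexamples too. For $B>2$, let $\mathsf h$ be nondecreasing, equal to $B$ on a set of measure $B^{-2}$, equal to $2$ on a set of measure $(1-1/B)/2$, and zero elsewhere. Then $2\le s\le3$, while $1+C^*(\mathsf h)$ has order $B/\log B$. The logarithmic saving for bounded functions therefore cannot be improved in general.

## 4 Proofs

Let $X_1,X_2,\dots$ be independent copies of $X$, with law $\nu$. Put $S_j=\sum_{i\le j}X_i$ and $u_j=S_j/j$. For a deterministic boundary $(a_j)$, define the last passage time
$$\tau=\max\{j\ge1:S_j\le a_j\},\qquad\max\emptyset=0.$$
We write $\mathbb E[Z;A]$ for $\mathbb E[Z\mathbf 1_A]$.

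### 4.1 Proof of Theorem 1 (finite-sample FDR control)

Here and in Appendices A.1 and A.2, $\lesssim$ hides universal constants. Let $\sigma^2=s-1$ and $D=\Gamma s/\sigma^2$. Since $\Gamma\ge s$,
$$D\sigma^2\ge s^2,\qquad D\ge\max\{\Gamma,\ s,\ \sigma^{-2}\}.\tag{3}$$
The theorem follows from an inequality for last passage times.

**Lemma 1.** *There is a universal $K$ such that, if $C\ge KD$ and $a_j=-\infty$ for all large $j$, then*
$$\mathbb E\left[\frac{1+\tau}{C+S_\tau}\right]\le1.$$

*Proof of Theorem 1.* Condition on the non-null p-values. Let $X_1,\dots,X_{|\mathcal H_0|}$ be the null scores in order, extended to an infinite i.i.d. sequence.

Either cutoff $\widehat k$ is the largest $k$ with $S_{V(k)}\le d_k$, for deterministic numbers $d_k$. Set $a_j=\max\{d_k:V(k)=j\}$ for $j\le|\mathcal H_0|$, and $a_j=-\infty$ otherwise. Then $V(\widehat k)=\tau$.

If $\tau=0$ there are no false discoveries. Otherwise the definitions of the two cutoffs give, respectively,
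$$\frac{\tau}{C/\alpha+\widehat k_{\mathsf h}}\le\frac{\alpha\tau}{C+S_\tau},\qquad
\frac{\tau}{\widehat k^{+C}_{\mathsf h}}\le\frac{1+\tau}{1+\widehat k^{+C}_{\mathsf h}}\le\frac{\alpha(1+\tau)}{C+S_\tau}.$$
Now apply Lemma 1. □

To prove Lemma 1, fix an integer $m\ge4D$ and set
$$T=\tau\vee m,\qquad A_j=\{T<j\},\qquad\omega=\mathbb E[1/T].$$
No implied constant will depend on $m$ or on the boundary.

The events $A_j$ increase with $j$. For $j\le m$ the event $A_j$ is empty, and for $j>m$ it equals $\{S_i>a_i\text{ for all }i\ge j\}$. Thus $A_j$ depends on $X_1,\dots,X_j$ only through $S_j$, and it is preserved when $S_j$ increases. In particular, it belongs to the $\sigma$-algebra $\mathcal F_j$ generated by the multiset $\{X_1,\dots,X_j\}$ and by $X_{j+1},X_{j+2},\dots$.

In this proof and in Appendices A.1 and A.2, $J$ ranges over $1,4,16,\dots$. Summing a geometric series gives
$$\sum_J\mathbb P(A_{4J})/J\lesssim\omega.\tag{4}$$
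We need two further estimates on the scale of $\omega$, both proved in the appendix.

**Lemma 2.** *Let $q\ge1$.*

*(a) Let $\xi_i=\xi(X_i)$ satisfy $\mathbb E\xi_i=0$, $|\xi_i|\le1$ and $\mathbb E\xi_i^2\le1/q$. Put $t_J=\frac12\min\{1,\sqrt{q/J}\}$ and $F_J=\exp(t_J|\sum_{i\le J}\xi_i|)$. Then*
$$\sum_J\mathbb E[F_J;A_{4J}]/J\lesssim\omega.$$

*(b) If $0\le g\le1$ and $\mathbb Eg(X)\le1/q$, then*
$$\sum_J\frac{\mathbb E[g(X_1);A_{4J}]}{1+J/q}\lesssim\omega.$$

**Lemma 3.** $\displaystyle\sum_J\mathbb E\big[\min\{X_1^2/J,\ J\};A_{4J}\big]\lesssim D\omega.$

*Proof of Lemma 1.* Let $\varphi(u)=(u-1)^2$ for $0\le u\le2$, and $\varphi(u)=2u-3$ for $u>2$.

**Step 1: fluctuation of the stopped mean.** For $j\ge2$, define
$$R_j=\varphi(u_{j-1})-\varphi(u_j)-\varphi'(u_j)(u_{j-1}-u_j).$$
The increment $u_{j-1}-u_j=(u_j-X_j)/(j-1)$ has mean zero given $\mathcal F_j$. If it is negative, then
$$R_j=(u_j\wedge2-u_{j-1}\wedge2)^2\le\min\{X_j^2/(j-1)^2,\ 4\}.$$
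If it is nonnegative, then $R_j=0$ when $u_j\ge2$, and $R_j\le4/(j-1)^2$ otherwise.

For any deterministic $N\ge T$, telescoping gives
$$\mathbb E\varphi(u_T)=\mathbb E\varphi(u_N)+\sum_{j=2}^N\mathbb E[R_j;A_j].$$
Let $N\to\infty$, noting that $\mathbb E\varphi(u_N)\le\sigma^2/N$. By symmetry we may replace $X_j$ with $X_1$ in the bound for $R_j$. Grouping the indices $J<j\le4J$ and applying Lemma 3, we obtain
$$\mathbb E\varphi(u_T)\lesssim\omega+\sum_{j\ge2}\mathbb E[\min\{X_1^2/j^2,1\};A_j]\lesssim D\omega.\tag{5}$$

**Step 2: the lower tail.** Apply Lemma 2(a) to the centered version of $(X\wedge D)/D$, with $q=D$. We have $\mathbb E(X\wedge D)\ge1-s/(4D)\ge3/4$.

Suppose that $J\le T<4J$ and $u_T<1/16$. Then $J>D$ and $S_J<J/4$, so $F_J\ge\exp(\frac14\sqrt{J/D})\gtrsim(J/D)^2$. Therefore
$$\mathbb E[T;u_T<1/16]\lesssim D^2\sum_J\mathbb E[F_J;A_{4J}]/J\lesssim D^2\omega.\tag{6}$$

**Step 3: the gain from the offset.** For $C\ge2m$ we claim that
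$$\frac{1+\tau}{C+S_\tau}\le\Big[2-u_T+16\varphi(u_T)-\frac m{6T}\Big]+\frac{16}T+\frac{2T}C\mathbf 1\{u_T<1/16\}.\tag{7}$$
The bracket is always at least $1-\frac1{64}-\frac16>\frac12$. This settles the case $\tau<m$. The case $\tau=T$ with $u_T<1/16$ is covered by the last term.

In the remaining case, put $u=u_T$ and $d=m/T\le1$. The left side of (7) is at most $16/T+1/(u+d)$. If $u>2$, then $1/(u+d)\le1/2$. If $1/16\le u\le2$, then
$$\frac1{u+d}=2-u+\frac{(u-1)^2}u-\frac d{u(u+d)}\le2-u+16\varphi(u)-\frac d6.$$
This proves (7).

By symmetry, $\mathbb Eu_T=\sum_j\mathbb E[X_1;T=j]=1$. Taking expectations in (7) and using (5) and (6) gives
$$\mathbb E\left[\frac{1+\tau}{C+S_\tau}\right]\le1+(K_0D-m/6)\,\omega$$
for a universal $K_0\ge1$. Choose $m=\lceil6K_0D\rceil$ and $K=14K_0$. □

### 4.2 Proof of Theorem 2 (necessity of the offset)

We first show that a wide class of boundaries arises from testing problems.

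**Lemma 4.** *Suppose that $\mathsf h$ vanishes somewhere and $C$ is valid at level $\alpha$. There is a nondecreasing map $L\mapsto L'\in[L,L+\alpha]$ on $[0,\infty)$ with the following property. For every bounded sequence $0\le L_1\le L_2\le\cdots$, the boundary $a_j=\alpha j+L_j'$ satisfies*
$$\mathbb E\left[\frac{\tau}{C+a_\tau};\ \tau\ge1\right]\le1.$$

*Proof.* Put $c_0=0$ in the mFDR case and $c_0=\alpha-C$ in the FDR case. Let $L'$ be the least element of $c_0+\alpha\mathbb Z_{\ge0}$ that is at least $L$. Write $L_j'=c_0+\alpha\ell_j$, and set $\ell_0=0$.

Form a list with $N$ nulls, in which the $j$th null is followed by $\ell_j-\ell_{j-1}$ non-nulls of score zero. The longest initial segment with $j$ nulls has length $j+\ell_j$. It meets the cutoff condition exactly when $S_j\le a_j$.

If $j\ge1$ is the last such index up to $N$, the cutoff is $j+\ell_j$. The relevant error proportion is then at least $\alpha j/(C+a_j)$. Since $\alpha<1$, $\tau$ is finite almost surely, and Fatou's lemma as $N\to\infty$ gives the claim. □

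*Proof of Theorem 2(b).* Take $L_j=L$, and let $N_L=\max\{j\ge0:S_j\le L\}$. Since $N_L\le\tau$, Lemma 4 gives
$$\mathbb E\big[N_L/(C+L+\alpha+\alpha N_L)\big]\le1.$$
Letting $\alpha\downarrow0$ yields $\sum_{j\ge0}\mathbb P(S_j\le L)\le1+C+L$. Integrating against $\lambda e^{-\lambda L}\,dL$, we get
$$1+C\ge\frac1{1-\mathbb Ee^{-\lambda X}}-\frac1\lambda\ge\frac{\mathbb E[e^{-\lambda X}-1+\lambda X]}{\lambda^2}.$$
Fatou's lemma as $\lambda\downarrow0$ gives $1+C\ge s/2$. □

This classical renewal computation cannot force an offset above $s$, because $\mathbb EN_L\le L+s-1$ by Lorden's inequality [12]. For part (a) we use a boundary with many steps.

From now on, implied constants may depend on $\alpha$ but on nothing else. Put $\beta=1-\alpha$ and $Q=C+s$. The next lemma selects the score size that the boundary will exploit. It is proved in Appendix A.3.

**Lemma 5.** *Suppose that $s<\infty$ and $\Gamma>2MQ$, where $M\ge4$. There exist $0<w<x$ such that, writing*
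$$\epsilon=\mathbb P(X\ge x),\quad\epsilon'=\mathbb P(X>x/8),\quad G=x\epsilon,\quad r=x/s,\quad\Lambda=\Lambda(x),$$
*we have*
$$Gw^2\ge MQs/4,\qquad x/\Lambda\ge MQ/2,\tag{8}$$
$$\mathbb P(X\ge x-w/2)\le8\epsilon,\qquad w^2\gtrsim x^2/\Lambda,\qquad\epsilon'\lesssim\Lambda\epsilon.\tag{9}$$
*In particular, $r\ge M/2$ and $G\ge r^{-2}$.*

*Proof of Theorem 2(a).* Suppose that $\Gamma>2MQ$. We derive a contradiction when $M$ is large in terms of $\alpha$.

**Step 1: the boundary.** Let $J_-$, $J_*$ and $J_+$ be the largest powers of two not exceeding
$$xr^{-1/10},\qquad xr^{1/10},\qquad w^2/(128s),$$
respectively. By (9), $xr/\Lambda\lesssim J_+\le xr$. For large $M$ we thus have $s\le J_-<J_*<J_+$. Now let $J$ range over the powers of two in $[J_-,J_+]$. There are $O(\Lambda)$ of them.

Define blocks $I_J=[J,2J)$ for $J<J_+$, and $I_{J_+}=[J_+,\infty)$. Set
$$b=x-w/4,\qquad b_J=\begin{cases}xr^{-1/5},&J<J_*,\\ b,&J\ge J_*.\end{cases}$$
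Apply Lemma 4 with $L_j=\beta J+b_J$ on $I_J$, and $L_j=0$ for $j<J_-$. This sequence is nondecreasing for large $M$. For $j\in I_J$,
$$a_j=a_J+\alpha(j-J),\qquad0\le a_J-J-b_J\le1,\qquad a_j\le j+b+1-\beta(j-J_+)_+.\tag{10}$$

Let $\Delta=a_\tau-S_\tau$ be the undershoot. Use $1/y\ge2-y$ in Lemma 4 on the event $\{\tau\ge J_-\}$. By symmetry, $\mathbb E[u_\tau;\tau\ge J_-]=1-\mathbb E[X_1;\tau<J_-]$. Hence
$$\mathbb E[X_1;\tau<J_-]\le2\,\mathbb P(\tau<J_-)+\mathbb E\left[\frac{C+\Delta}\tau;\ \tau\ge J_-\right].\tag{11}$$

**Step 2: the left side of (11).** Since $X\ge0$,
$$\mathbb Ee^{-\lambda(X-1)}\le e^{\lambda^2s/2}\qquad(\lambda>0).\tag{12}$$
Let $S_i'=S_{i+1}-X_1$, and apply the maximal inequality to the supermartingale $\exp(\lambda(i-S_i')-i\lambda^2s/2)$ with $\lambda=16/w$. For large $M$ we have $8s/w\le\beta$ and $w\ge16$. So, with probability at least $1-e^{-1}$ and independently of $X_1$,
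$$i-S_i'<w/16+8si/w\le w/8+\beta(i-J_+)_+\quad\text{for all }i\ge0.$$
If also $X_1\ge x$, then (10) gives $S_j>a_j$ for every $j\ge J_-$. The left side of (11) is therefore at least $G/2$.

**Step 3: the right side of (11).** Appendix A.4 proves that
$$\mathbb P(\tau<J)\lesssim J\epsilon+\epsilon'J^2/J_++(J/J_+)^4,\tag{13}$$
where only the first term is needed if $J<J_*$. It also proves that
$$\mathbb E[\Delta/\tau;\tau\ge J_-]\lesssim G\Lambda r^{-1/10}+s/J_+.\tag{14}$$
By (13), $\mathbb P(\tau<J_-)\lesssim Gr^{-1/10}$ and
$$\mathbb E[1/\tau;\tau\ge J_-]\le\frac1{J_+}+\sum_{J<J_+}\frac{\mathbb P(\tau<2J)}J\lesssim\Lambda\epsilon+\frac1{J_+}.$$
By (8), both $Q\Lambda\epsilon$ and $Q/J_+$ are $O(G/M)$. Substituting into (11) gives
$$G/2\lesssim G\big(M^{-1}+r^{-1/10}\log(e+r)\big).$$
As $G>0$ and $r\ge M/2$, this is impossible for large $M$. □

## 5 Conclusion

For independent uniform nulls, the offset that an accumulation test needs is set by the tail of the null score, through the quantity $\Gamma$. A weak third moment gives exact FDR control, and a second moment does not.

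The violations we construct are small: at $C=s$, the bound (2) limits the inflation to a factor of $4/3$. It would be useful to find the exact worst-case inflation under a second-moment constraint, and to obtain a practical value of $K$. Our two bounds also separate as $s\downarrow1$, and the optimal offset in that regime remains open.

## A Appendix: proofs

### A.1 Proof of Lemma 2 (bounded functions of the scores)

(a) Let $\eta_i$ denote any of the three sequences $\xi_i$, $-\xi_i$ and $\xi_i^2-\mathbb E\xi_i^2$. Each satisfies
$$|\eta_i|\le1,\qquad\mathbb E\eta_i=0,\qquad\mathbb E\eta_i^2\le1/q,\qquad\eta_i^2\le\xi_i^2+1/q.$$
Let $W_J\ge0$ be the largest of the three sums $\sum_{i\le J}\eta_i$, and put $\widetilde F_J=e^{t_JW_J}\ge F_J$. Note that $\sum_{i\le4J}\eta_i^2\le W_{4J}+8J/q$.

Given $\mathcal F_{4J}$, the first $J$ scores are a sample without replacement from the first $4J$. By Maclaurin's inequality (see also [8]), the expected product of a sample of $J$ positive numbers is at most the $J$th power of the population mean. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get
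$$\mathbb E\big[e^{t_J\sum_{i\le J}\eta_i}\mid\mathcal F_{4J}\big]\le\exp\Big(\frac14\sum_{i\le4J}(t_J\eta_i+t_J^2\eta_i^2)\Big)\le e^{1/2}\widetilde F_{4J}^{3/4}.$$
The last step uses $t_J\le1/2$, $t_J\le2t_{4J}$ and $Jt_J^2/q\le1/4$. Summing over the three sequences,
$$\mathbb E[\widetilde F_J\mid\mathcal F_{4J}]\le3e^{1/2}\widetilde F_{4J}^{3/4}\le\widetilde F_{4J}/8+K_1$$
for a universal $K_1$.

The numbers $f_J=\mathbb E[\widetilde F_J;A_{4J}]/J$ therefore satisfy $f_J\le f_{4J}/2+K_1\mathbb P(A_{4J})/J$. They are summable, since $\mathbb E\widetilde F_J\le3e^{1/4}$. Summing over $J$ and applying (4) proves (a).

(b) Take $\xi=g-\mathbb Eg(X)$. Then $\sum_{i\le J}g(X_i)\le J/q+F_J/t_J\lesssim(1+J/q)F_J$. By symmetry, the expectation of the left side on $A_{4J}$ is $J\,\mathbb E[g(X_1);A_{4J}]$. Now apply (a). □

### A.2 Proof of Lemma 3 (the contribution of one score)

Put $B=16D\Lambda(D)$. Then $\Lambda(B)\le5\Lambda(D)$, so $B/\Lambda(B)>\Gamma$. The definition of $\Gamma$ gives
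$$\mathbb P(X>x)\le D\sigma^2/x^3\qquad(x\ge B).\tag{15}$$
We split the sum according to the size of $X_1$. We will use that $\sum_J\min\{x^2/J,J\}\lesssim x$ for $x>0$.

**Case 1: $X_1\le D$.** Take $g(x)=(x\wedge D)/D$ and $q=D$. Only $J>D$ contributes, because $T\ge4D$. For these $J$ we have $X_1^2/J\le2Dg(X_1)/(1+J/D)$. Lemma 2(b) bounds this part by $O(D\omega)$.

**Case 2: $D<X_1\le B$.** Take $q=D^2/s$ and $\rho_J=\mathbb P(X_1>D,\,A_{4J})$. Lemma 2(b) gives
$$\sum_J\rho_J/(1+J/q)\lesssim\omega.\tag{16}$$
Let $q_0=D\sqrt{D/s}\le q$. For $J\ge q_0$ we have $(B^2/J)(1+J/q)\le2B^2/q_0\lesssim D$. These terms contribute $O(D\omega)$ by (16).

For $J<q_0$, the number of powers of four in $[J,q]$ is at least $\max\{1,\log_4\sqrt{D/s}\}\gtrsim\Lambda(D)$. Since $\rho_J$ is nondecreasing in $J$, (16) gives $\rho_J\lesssim\omega/\Lambda(D)$. These terms contribute $O(B\omega/\Lambda(D))=O(D\omega)$.

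**Case 3: $X_1>B$.** Shifting the index lets us replace $A_{4J}$ by $A_J$, at the cost of a factor four. Put $x_J=\sigma\sqrt J/64$ and
$$g_J(x)=x\,\mathbf 1\{B\vee(x_J/2)<x\le x_J\}+(x^2/J)\,\mathbf 1\{x\le x_J\}.$$
For $x>B$, split the sum at the first $J$ with $x_J\ge x$. This is not $J=1$, because $x_1<B$. As the events $A_J$ increase,
$$\sum_J\min\{x^2/J,J\}\mathbf 1_{A_J}\lesssim\sum_{J:\,x_J>B}g_J(x)\mathbf 1_{A_J}.\tag{17}$$

Fix $J$ with $x_J>B$. By (3) and (15),
$$\mathbb Eg_J(X)\le8D\sigma^2/x_J^2+s/J\lesssim D/J,\qquad\sup g_J\le2x_J.\tag{18}$$
We bound $\mathbb E[g_J(X_1);A_J]$ by trading the single score $X_1$ for a slight upward tilt of $X_2,\dots,X_J$.

Write $y(z)=z\wedge B$, $Y=y(X)$ and $\mu=\mathbb EY$. By (15), $\mathbb E(X-B)_+^2\le D\sigma^2/B\le\sigma^2/16$. Hence $\sigma^2/2\le\operatorname{Var}Y\le\sigma^2$. Define
$$v(z)=\mathbb E(Y-y(z))_+^2,\qquad\mathcal G=\Big\{\sum_{i=2}^Jv(X_i)\ge J\sigma^2/4\Big\}.$$
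Then $0\le v\le s$ and $\mathbb Ev(X)=\operatorname{Var}Y$.

*On $\mathcal G$.* Let $\theta=1/(2\sigma\sqrt J)$, so that $\theta B\le1/2$. Construct a sequence $\widetilde X$ as follows.

- Draw $\widetilde X_1$ afresh from $\nu$.
- Independently for $2\le i\le J$, move $X_i$ to $z$ with probability $\theta(y(z)-y(X_i))_+\,\nu(dz)$, and otherwise leave it unchanged.
- Leave all later scores unchanged.

The sequence $\widetilde X$ is independent of $X_1$. For $2\le i\le J$, the density of $\widetilde X_i$ with respect to $\nu$ is
$$1-\theta\,\mathbb E(Y-y(z))_++\theta\,\mathbb E(y(z)-Y)_+=1+\theta(y(z)-\mu).$$

Given the original scores, the increments $y(\widetilde X_i)-y(X_i)$, $2\le i\le J$, are independent. They lie in $[0,B]$, have means $\theta v(X_i)$, and do not exceed $\widetilde X_i-X_i$. On $\mathcal G$, their sum has mean at least $8x_J$ and variance at most $B$ times its mean. By Chebyshev's inequality, the sum is at least $x_J$ with conditional probability at least $1/2$.

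When this happens and $X_1\le x_J$, we have $\sum_{i\le J}\widetilde X_i\ge S_J$, so the event $A_J$ is preserved. Consequently,
$$\mathbb E[g_J(X_1);A_J\cap\mathcal G]\le2\,\mathbb Eg_J(X)\cdot\mathbb E\Big[\prod_{i=2}^J\big(1+\theta(y(X_i)-\mu)\big);A_J\Big]\lesssim\frac DJ\,\mathbb E[F_J;A_J].\tag{19}$$
Here $F_J$ comes from Lemma 2 with $\xi=(y-\mu)/B$ and $q=B^2/\sigma^2$. Indeed $t_J=\theta B$, so the product is at most $e^{1/2}F_J$.

*Off $\mathcal G$.* Since $J\sigma^2=64^2x_J^2\ge8s$, on $\mathcal G^c$ we have
$$\sum_{i\le J}\big(\mathbb Ev(X)-v(X_i)\big)\ge J\sigma^2/4-s\ge J\sigma^2/8.$$
Let $F_J'$ come from Lemma 2 with $\xi=(v-\mathbb Ev(X))/s$ and $q=1$. By (3) and $x_J>D$, on $\mathcal G^c$,
$$F_J'\ge e^{4x_J\sigma/s}\ge e^{4\sqrt{x_J}}\gtrsim x_J^4\ge x_J^3/\sigma^2\gtrsim Jx_J.$$
Together with (18), this gives
$$\mathbb E[g_J(X_1);A_J\cap\mathcal G^c]\lesssim\mathbb E[F_J';A_J]/J.\tag{20}$$

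Neither choice of $(\xi,q)$ depends on $J$. We may therefore sum (19) and (20) using Lemma 2(a). By (17), Case 3 contributes $O(D\omega)$. □

### A.3 Proof of Lemma 5 (choice of the score size)

Since $\Gamma-s>MQ$, some $z$ satisfies $z^3\mathbb P(X>z)>MQs$ and $z/\Lambda(z)>MQ$. Define $y_0<z/2$ by $2y_0/\Lambda(2y_0)=MQ$.

We use a standard point-selection device. Let $x$ maximize the upper semicontinuous function
$$\psi(y)=y\,(y-y_0)^2\,\mathbb P(X\ge y)$$
on $[y_0,z]$, and put $w=x-y_0$. Then $Gw^2\ge\psi(z)\ge MQs/4$ and $x/\Lambda\ge y_0/\Lambda(y_0)\ge MQ/2$. This is (8). The bounds on $r$ and $G$ follow from $Q\ge s$ and $w\le x$.

The comparison $\psi(x-w/2)\le\psi(x)$ gives the first part of (9). For the other two parts we distinguish two cases.

If $x\ge16y_0$, then $w\ge x/2$, and $\psi(x/8)\le\psi(x)$ gives $\epsilon'\lesssim\epsilon$.

If $x<16y_0$, then $x<8MQ\Lambda(2y_0)\le16MQ\Lambda$, so (8) gives $\epsilon w^2\ge s/(64\Lambda)$. Both claims now follow from $\epsilon\le s/x^2$, $\epsilon'\le64s/x^2$ and $w\le x$. □

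### A.4 Details for the proof of Theorem 2

We use the following consequence of Bennett's inequality [3]. If the $Y_i\in[0,c]$ are independent and $\sum\mathbb EY_i^2\le v$, then
$$\mathbb P\Big(\sum(Y_i-\mathbb EY_i)\ge y\Big)\le\big(ev/(cy)\big)^{y/c}\qquad(y>0).$$
Truncate the scores at $x/8$, in the manner of Fuk and Nagaev [5]. For every integer $t\ge1$ this gives
$$\mathbb P\big(S_t-t>x/2,\ \max_{i\le t}X_i\le x/8\big)\le(16ets/x^2)^4\le(t/J_+)^4.$$
It follows that
$$\mathbb P(S_t-t>x/2)\le t\epsilon'+(t/J_+)^4,\tag{21}$$
$$\mathbb P\big(S_t-t>b,\ \max_{i\le t}X_i<x-w/2\big)\le\epsilon't^2/J_++(t/J_+)^4.\tag{22}$$
To see (22), suppose that its event occurs and some score exceeds $x/8$. The centered sum of the other $t-1$ scores then exceeds $w/4$. By Chebyshev's inequality this has probability at most $16ts/w^2\le t/J_+$, and a union bound finishes the argument.

By (9) and $G\ge r^{-2}$, we also have
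$$\epsilon'J_*^2/J_++(J_*/J_+)^4\lesssim G\Lambda^2r^{-4/5}+\Lambda^4r^{-18/5}\lesssim Gr^{-1/10}\lesssim J_-\epsilon.\tag{23}$$

*Proof of (13).* Call a score *large* if it is at least $x-w/2$. This has probability at most $8\epsilon$.

For $J\ge J_*$, the event $\tau<J$ implies $S_J-J>b$. So (13) follows from (22) and a union bound over large scores.

For $J<J_*$, the event $\tau<J$ implies both $S_J-J>b_J$ and $S_{J_*}-J_*>b$. There is a large score with index at most $J$, or one with index in $(J,J_*]$, or none up to $J_*$. Use independence and Chebyshev's inequality in the second case, and (22) and (23) in the third. This gives
$$\mathbb P(\tau<J)\lesssim J\epsilon+J_*\epsilon\cdot Js/b_J^2+J_-\epsilon\lesssim J\epsilon,$$
because $J_*s/b_J^2\le r^{-1/2}$. □

*Proof of (14).* Put $Z_i=S_i-\alpha i$. By (12) with $\lambda=\beta/s$,
$$\mathbb P(Z_i\le y)\le\min\{1,\ \exp(\beta y/s-\beta^2i/(2s))\}\qquad(y\in\mathbb R).$$
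Summing over $i$, and also integrating for the second bound, gives for $y\ge0$
$$\sum_{i\ge0}\mathbb P(Z_i\le y)^{1/4}\lesssim y+s,\qquad\sum_{i\ge0}\mathbb E(y-Z_i)_+\lesssim y^2+s^2.\tag{24}$$
The boundary is nondecreasing, so $0\le\Delta<X_{\tau+1}$. We split according to the size of this next score.

**Case 1: $X_{\tau+1}>x/8$.** By independence, and then by conditioning on $S_J$ and using (10) and (24),
$$\mathbb E[\Delta;\tau\in I_J,\,X_{\tau+1}>x/8]\le\epsilon'\sum_{j\in I_J}\mathbb E(a_j-S_j)_+\lesssim\epsilon'\big(\mathbb E(a_J-S_J)_+^2+s^2\big)\lesssim\epsilon'(b_J^2+Js).$$
Dividing by $J$ and summing bounds the contribution to (14) by a multiple of
$$\epsilon'\big(xr^{-3/10}+xr^{-1/10}+s\Lambda\big)\lesssim G\Lambda r^{-1/10}.$$

**Case 2: $X_{\tau+1}\le x/8$.** Let $N_J(y)=\#\{j\in I_J:0\le a_j-S_j<y\}$. After the first such index, a visit $i$ steps later requires the increment of $Z$ over those steps to be below $y$. The strong Markov property, Minkowski's inequality and (24) give $\|N_J(y)\|_4\lesssim y+s$.

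For $J<J_+$, put $J'=\max\{2J,J_*\}$ and $E_J=\{S_{J'-1}-(J'-1)>x/2\}$. Let $E_{J_+}$ be the sure event.

If $\tau=j\in I_J$ with $J<J_+$, then $j+1\le J'$ and $S_{J'}-J'>b\ge3x/4$. So the sequence obtained by deleting $X_{j+1}\le x/8$ lies in $E_J$. The deletion leaves an i.i.d. sequence that is independent of $X_{j+1}$ and has the same $S_j$. Summing over $j$ and applying Hölder's inequality, we obtain for every $J$
$$\mathbb E[\Delta;\tau\in I_J,\,X_{\tau+1}\le x/8]\le\int y\,\mathbb E[N_J(y);E_J]\,\nu(dy)\lesssim s\,\mathbb P(E_J)^{3/4}.$$

By (21) and (23), $\mathbb P(E_J)\lesssim J_*\epsilon'$ for $J<J_*$, and $\mathbb P(E_J)\lesssim J\epsilon'+(J/J_+)^4$ for $J\ge J_*$. Dividing by $J$ and summing the geometric series bounds this case by a multiple of
$$\frac s{J_-}(J_*\epsilon')^{3/4}+\frac s{J_+}\lesssim r^{-9/10}(Gr^{1/5})^{3/4}+\frac s{J_+}\le Gr^{-1/4}+\frac s{J_+},$$
where the last step uses $G\ge r^{-2}$. The two cases together give (14). □
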